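# Variance and exponential estimates with local Lipschitz constants via coupling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider random sequences in a bounded metric space. We assume that after a change of the last observed value, the two futures can be coupled so that the expected sum of their distances beyond lag $k$ is $O(k^{-\gamma})$, uniformly in the past. For $\gamma>1/2$ we prove Marton's weak transport inequalities with a constant independent of the length of the sequence. They give the Devroye and exponential inequalities with Lipschitz constants that depend on the point, and Talagrand's convex distance inequality. A stationary process on eight letters shows that these conclusions can fail for $\gamma=1/2$.

**Keywords:** concentration inequalities, coupling, weak transport, convex distance.

**Mathematical subject classification:** 60E15, 60G10, 60F10.

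## 1 Introduction

The Devroye and exponential inequalities bound the fluctuations of $K(X_1,\dots,X_n)$ in terms of $\sum_j \mathrm{Lip}_j(K)^2$, where $\mathrm{Lip}_j(K)$ is the uniform Lipschitz constant in the $j$-th variable. This sum is often much too large, because the variables cannot all be influential at the same point. For example, fill a matrix with $n$ numbers from $[0,1]$ and let $K$ be its operator norm. The sum equals $n$, whereas for independent entries the variance is bounded. Another example is the largest count

$$K(x)=\max_{F\in\mathcal F}\#\{j\le n: x_j\in F\}$$

over a finite family of sets. When the sets are rare, one wants a variance of order $\mathbf E K$ instead of $n$.

We obtain such estimates from a coupling. Throughout, $E$ is a Polish space and $d\le 1$ is a Borel metric on $E$, possibly the discrete one. We write $x_p^q=(x_p,\dots,x_q)$ and denote by $\mu$ the law of $X_1^n$. Stationarity is not assumed.

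**Definition 1.1.** *Measurable functions $c_j:E^n\to[0,\infty)$ are local Lipschitz constants for $K:E^n\to\mathbf R$ if*

$$K(x)-K(y)\le\sum_{j=1}^n c_j(x)\,d(x_j,y_j)\qquad\text{for all }x,y .$$

*We then put $V=\sum_j c_j^2$.*

**Definition 1.2.** *The law $\mu$ satisfies the local inequalities with constant $\Gamma$ if the following statements hold. For every bounded measurable $K$ with local Lipschitz constants,*

$$\mathbf{Var}(K)\le\Gamma\,\mathbf E V, \tag{1}$$

$$\mathbf E\,e^{K-\mathbf EK-\Gamma V/2}\le1,\qquad \mathbf E\,e^{\mathbf EK-K}\le e^{\Gamma\,\mathbf EV/2}. \tag{2}$$

*Moreover, let $d_T(x,A)=\sup_{c\ge0,\,\|c\|_2\le1}\inf_{y\in A}\sum_j c_jd(x_j,y_j)$. For Borel sets $A,A'$ such that $d_T(\cdot,A)\ge t\ge0$ on $A'$,*

$$\mu(A)\,\mu(A')\le e^{-t^2/(4\Gamma)}. \tag{3}$$

Fix versions $\mu_i(\cdot|x)$ of the law of $X_i$ given $X_1^{i-1}=x$. For $x\in E^i$, let $\mu^x$ be the law on $E^n$ of the sequence which begins with $x$ and continues according to these kernels.

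**Definition 1.3.** *Let $\gamma>0$ and $B\ge1$. The law $\mu$ satisfies $\mathbf C(\gamma,B)$ if for every $i$, almost every $x\in E^{i-1}$ and $\mu_i(\cdot|x)^{\otimes2}$-almost every $(u,v)$, there is a coupling $(Y,Z)$ of $\mu^{xu}$ and $\mu^{xv}$, measurable in $(x,u,v)$, such that*

$$\sum_{j\ge i+k}\mathbf E\,d(Y_j,Z_j)\le Bk^{-\gamma}\qquad\text{for all }k\ge1. \tag{4}$$

Our main result is that for $\gamma>1/2$ this condition implies the local inequalities with $\Gamma=C_\gamma B^2$, for every $n$. For $\gamma=1/2$ it does not imply them with any constant independent of $n$. Some comments will help to place this result.

i) With $c_j=\mathrm{Lip}_j(K)$, (1) and (2) are the usual Devroye and exponential inequalities. For a convex function one may instead use the moduli of the components of a subgradient. Inequality (3) is Talagrand's convex distance inequality [18].

ii) A bound $\mathbf E\,d(Y_{i+k},Z_{i+k})=O(k^{-a})$ with $a>1$ gives $\gamma=a-1$. In these terms the critical exponent is $a=3/2$.

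iii) The two futures need never coincide, which matters for dynamical systems. Even on a finite alphabet, the condition with $\gamma\in(1/2,1)$ does not imply $\phi$-mixing (Section 3).

Collet [8, Theorem 2.2] proved the usual exponential inequality when an approximate coupling time has a uniformly bounded conditional second moment. Theorem 3.1 below requires only a moment of order larger than $3/2$, and gives (1)–(3). Our hypothesis is uniform in the past, so we do not recover the averaged hypothesis of his variance estimate [8, Theorem 2.1].

For uniform Lipschitz constants much more is known. In the notation of ii), $a>1$ suffices by Rio [16] and by Chazottes, Collet, Külske and Redig [4]; see also [7, 9]. Young towers are treated in [6, 10], finitary codings in [5], and chains with infinite memory in [1].

The local inequalities go back to Talagrand [18] for independent variables and to Marton [12] for contracting Markov chains. The closest results to ours are those of Samson [17], Marton [13] and, for general metrics, Wintenberger [19]. They need a bound on the $\ell^2$ operator norm of a matrix dominating the root mean square distances $(\mathbf E\,d(Y_j,Z_j)^2)^{1/2}$. Given only the bound in ii), this requires $a>2$. Our result determines what happens for $1<a\le2$. When the mean squares are much smaller than the means, [19] covers cases that we do not. Paulin [14] proves a convex distance inequality under a different hypothesis, Dobrushin's smallness condition.

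Section 2 constructs the coupling and proves the inequalities. Section 3 treats coupling times, chains with infinite memory, the counterexample at $\gamma=1/2$, and the two observables above.

## 2 A coupling with clustered corrections

For a coupling $(S,S')$ of two laws $\lambda,\lambda'$ on $E^n$, put $\ell_j=\mathbf E(d(S_j,S_j')\,|\,S)$. Marton's cost is

$$W(\lambda,\lambda')=\inf\Big(\mathbf E\sum_j\ell_j^2\Big)^{1/2},$$

where the infimum is over couplings. It is not symmetric. It satisfies the triangle inequality, by Markov gluing and Jensen's inequality. We write $H(\nu|\mu)$ for relative entropy.

**Theorem 2.1.** *Let $1/2<\gamma\le1$, and let $\mu$ satisfy $\mathbf C(\gamma,B)$. There is a constant $C_\gamma$, depending only on $\gamma$, such that with $\Gamma=C_\gamma B^2$ every probability $\nu$ on $E^n$ satisfies*

$$W(\nu,\mu)^2\le2\Gamma H(\nu|\mu),\qquad W(\mu,\nu)^2\le2\Gamma H(\nu|\mu). \tag{5}$$

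**Theorem 2.2.** *Under the same assumptions, $\mu$ satisfies the local inequalities with constant $\Gamma$.*

**Proof of Theorem 2.2.** The deduction from (5) is standard [3, 12, 17]. For any $\nu$, Schwarz's inequality gives

$$\nu K-\mu K\le(\nu V)^{1/2}W(\nu,\mu)\le\tfrac\Gamma2\nu V+H(\nu|\mu).$$

In the same way, $\mu K-\nu K\le\frac\Gamma2\mu V+H(\nu|\mu)$. Taking $d\nu/d\mu$ proportional to $e^{K-\Gamma V/2}$ and to $e^{-K}$, respectively, gives (2). Apply the second inequality in (2) to $sK$ and let $s\downarrow0$ to get (1).

For any coupling of $\mu(\cdot|A')$ and $\mu(\cdot|A)$ we have $\sum_j\ell_j^2\ge d_T(S,A)^2\ge t^2$. The triangle inequality through $\mu$ therefore yields

$$t\le\sqrt{2\Gamma}\Big(\sqrt{-\log\mu(A')}+\sqrt{-\log\mu(A)}\Big),$$

which implies (3). $\square$

We turn to Theorem 2.1. From now on $C$ denotes constants depending only on $\gamma$, and $H=H(\nu|\mu)$ is finite. Passing from $Y$ to $Z$ by the coupling of Definition 1.3 will be called a *correction at site $i$*. Its total expected cost $\sum_j\mathbf E\,d(Y_j,Z_j)$ is at most $2B$.

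**Proposition 2.3.** *Under the assumptions of Theorem 2.1, there is a coupling $(X,Y)$ of $\nu$ and $\mu$ such that*

$$\Big(\sum_j\mathbf E\big[\mathbf E(d(X_j,Y_j)|X)^2\big]\Big)^{1/2}\le CB\sqrt H. \tag{6}$$

*If $d\nu/d\mu$ depends only on $x_1^m$, the same coupling satisfies*

$$\sum_{j>m}\mathbf E\,d(X_j,Y_j)\le CB\sqrt H. \tag{7}$$

As in [13, 17], we pass from $\nu$ to $\mu$ by successive corrections. The new ingredient is a hidden variable which makes the corrections occur in clusters, while $X$ reveals little about where the clusters are. This lets us exploit the fact that repeated changes of one coordinate cost at most $1$ in total.

**Reduction to signs.** We use a symmetrization related to Barker's acceptance rule [2]. Let $\nu_i$ be the one-step kernels of $\nu$. Given the past, put $r=d\nu_i/d\mu_i$, draw a pair $(\xi_i^+,\xi_i^-)$ from $\frac12(\nu_i\otimes\mu_i+\mu_i\otimes\nu_i)$, and set

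$$b_i=\frac{r(\xi_i^+)-r(\xi_i^-)}{r(\xi_i^+)+r(\xi_i^-)} .$$

The pair has density $\frac12(r(\xi_i^+)+r(\xi_i^-))$ with respect to $\mu_i^{\otimes2}$. Hence, if a random sign $\epsilon$ has conditional mean $b_i$, then $\xi_i^\epsilon$ has law $\nu_i$. If its conditional mean is $-b_i$, then $\xi_i^\epsilon$ has law $\mu_i$.

The *visible process* is obtained by drawing successively the pair and a sign $\epsilon_i$ of mean $b_i$, and putting $X_i=\xi_i^{\epsilon_i}$. Thus $X$ has law $\nu$. Let $\mathcal G_i$ be generated by the pairs up to time $i$ and the signs up to time $i-1$. Put $b_i=0$ for $i>n$.

Given the past, the expectation of $b_i^2$ is at most

$$\iint\big(\sqrt{r(u)}-\sqrt{r(v)}\big)^2d\mu_i(u)\,d\mu_i(v)=2-2\Big(\int\sqrt r\,d\mu_i\Big)^2\le2H(\nu_i|\mu_i),$$

by Jensen's inequality. Write $\beta_I=\sum_{i\in I}\mathbf Eb_i^2$. The chain rule for entropy gives

$$\beta_{[1,n]}\le2H. \tag{8}$$

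**The hidden variable.** Put $\delta=(\gamma-1/2)/8$ and $q=2/\delta$. A constant $R\ge6$, depending only on $\gamma$, will be fixed in Lemma 2.5.

A *block* is a set $\{l2^k+1,\dots,(l+1)2^k\}$ with $k,l\ge0$. Indices beyond $n$ count in its size but are otherwise ignored. For $i\ge2$ let $I(i)$ be the largest block starting at $i$, and let $I(1)=\{1\}$. Write $[s]=s$ for $s\le1/2$ and $[s]=1$ otherwise, so that $[s]\le2s$. Define

$$\alpha_i=[R|b_i|],\qquad w_i=\Big[R\,|I(i)|^\delta\,\mathbf E\Big(\sum_{j\in I(i)}b_j^2\,\Big|\,\mathcal G_i\Big)^{1/2}\Big].$$

These are $\mathcal G_i$-measurable functions of the visible process, and $\alpha_i\le w_i$.

Let $\Lambda_i=(1-b_i\epsilon_i)/(1+b_i\epsilon_i)$ if $\alpha_i<1$, and $\Lambda_i=1$ otherwise. Put $\varphi_i(a)=1-(1-a)\Lambda_i$. For $\mathcal G_i$-measurable $a\in[\alpha_i,1]$ we have

$$\varphi_i(a)\in[0,1],\qquad\mathbf E(\varphi_i(a)|\mathcal G_i)=a,\qquad|\varphi_i(a)-a|\le\min(3|b_i|,a/2). \tag{9}$$

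Indeed, if $\alpha_i=1$ then $\varphi_i(a)=a=1$. Otherwise $|\Lambda_i-1|\le3|b_i|=3\alpha_i/R$.

We now generate the visible process in another way. Start with $U_1$ uniform on $[0,1]$. Step $i$ has three parts, each using fresh randomness.

(a) Draw the pair $(\xi_i^+,\xi_i^-)$ given $X_1^{i-1}$, as before.

(b) If $U_i\le w_i$, draw $U_i'$ uniformly on $[0,w_i]$. Otherwise put $U_i'=U_i$.

(c) Draw a sign $\epsilon_i'$ of mean $-b_i$. If $U_i'>\alpha_i$, the step is *passive*: put $\epsilon_i=\epsilon_i'$ and $U_{i+1}=\varphi_i(U_i')$. Otherwise it is *active*: draw $\epsilon_i$ with mean $-b_i+2b_i/\alpha_i\in[-1,1]$, and then draw $U_{i+1}$ uniformly on $[0,\varphi_i(\alpha_i)]$.

Put $X_i=\xi_i^{\epsilon_i}$ and $X_i'=\xi_i^{\epsilon_i'}$.

**Lemma 2.4.** *Fix the visible history before part* (c) *of step $i$. If $U_i'$ is uniform on $[0,m]$, where $m>0$ and $\alpha_i\le m\le1$, then $(\epsilon_i,U_{i+1})$ has density*

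$$\frac{1+b_i\epsilon_i}{2m}\,\mathbf 1_{[0,\varphi_i(m)]}(U_{i+1}).$$

**Proof.** In a passive step the sign has probability $(1-b_i\epsilon_i)/2$, and $\varphi_i$ has slope $\Lambda_i$. So Lebesgue measure on any interval $J\subset(\alpha_i,1]$ is sent to $(1+b_i\epsilon_i)/2$ times Lebesgue measure on $\varphi_i(J)$. The active part has mass

$$\frac{\alpha_i(1-b_i\epsilon_i)+2b_i\epsilon_i}{2m}=\frac{1+b_i\epsilon_i}{2m}\,\varphi_i(\alpha_i),$$

which is spread uniformly on $[0,\varphi_i(\alpha_i)]$. $\square$

Taking $m=1$, we see by induction that the visible process has the prescribed law, and that each of $U_i$ and $U_i'$ is uniform and independent of $\mathcal G_i$. In particular,

$$\mathbf P(i\text{ is active}\,|\,\mathcal G_i)=\alpha_i\le2R|b_i|. \tag{10}$$

The next lemma says that the hidden variable has little effect on the visible future. Its proof follows the stopping argument for reverse Hölder inequalities of exponential martingales [11].

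**Lemma 2.5.** *Let $m_t\in[\alpha_t,1]$ be positive and $\mathcal G_t$-measurable. Restart the construction at part* (c) *of step $t$, with $U_t'$ uniform on $[0,m_t]$. The visible future then has a density $\rho$ with respect to its law given $\mathcal G_t$. If $R$ is large enough, depending only on $\gamma$, then*

$$\mathbf E(\rho^q|\mathcal G_t)\le2^{q+1}.$$

**Proof.** Put $m_{i+1}=\max(\varphi_i(m_i),w_{i+1})$. By Lemma 2.4, in the restarted construction $U_i'$ is uniform on $[0,m_i]$ given the visible history. Moreover $\rho=\rho_{n+1}$, where

$$\rho_i=\prod_{t\le j<i}\Big(1+\frac{e_j}{m_j}\Big),\qquad e_j=\varphi_j(m_j)-m_j .$$

We work under the original law, conditionally on $\mathcal G_t$. By (9), the $e_j$ are martingale differences and each factor is at most $2$.

Cover $[t,n]$ by the consecutive blocks $J_0=\{t\}$ and $J_{l+1}=I(\max J_l+1)$. Their sizes satisfy $|J_l|\ge2^{l-1}$. Let $t_l=\min J_l$. If $m_{t_l}=1$, then $e_j=0$ for all $j\ge t_l$. Otherwise we use $m_{t_l}\ge w_{t_l}$, or $m_t\ge\alpha_t$ when $l=0$. In both cases,

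$$\mathbf E\Big(\sum_{j\in J_l}e_j^2\,\Big|\,\mathcal G_{t_l}\Big)\le9R^{-2}|J_l|^{-2\delta}m_{t_l}^2 .$$

Put $\kappa=9R^{-2}\sum_{l\ge0}2^{-2\delta(l-1)}$. Let $\sigma$ be the first $i$ such that $m_i<m_{t_l}/2$, where $J_l$ is the block containing $i$. Since $m_i\ge m_{t_l}+\sum_{t_l\le j<i}e_j$, Kolmogorov's inequality gives $\mathbf P(\sigma<\infty)\le4\kappa$.

Let $\tau$ be the first $i\le n+1$ with $\rho_i>2$. Then

$$\mathbf E\big(\rho_{\tau\wedge\sigma\wedge(n+1)}-1\big)^2=\mathbf E\sum_{j<\tau\wedge\sigma}\frac{\rho_j^2e_j^2}{m_j^2}\le16\kappa .$$

Consequently $\mathbf P(\tau<\infty)\le20\kappa$.

Let $\Theta\le2^{qn}$ be the supremum of $\|\mathbf E(\rho^q|\mathcal G_t)\|_\infty$ over all $t$ and $m_t$. We have $\rho_\tau\le4$, and the product of the remaining factors is of the same form as $\rho$. Hence

$$\Theta\le2^q+20\kappa\,4^q\,\Theta .$$

It suffices to choose $R$ so that $20\kappa4^q\le1/2$. $\square$

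We next show that the active steps are clustered. Let $I$ be a block with first element $s\le n$. Put $\omega_s=\alpha_s$, and $\omega_t=w_t$ for the other $t\in I$. Let $\tau_I$ be the first $t\in I$ with $U_t'\le\omega_t$, or $\infty$ if there is none.

All steps of $I$ before $\tau_I$ are passive. Given $\mathcal G_t$ and $\tau_I=t$, the variable $U_t'$ is uniform on $[0,\omega_t]$, so Lemma 2.5 applies to this conditioning.

**Lemma 2.6.** *The random variable $A_I=\sum_{t\in I}\mathbf P(\tau_I=t|\mathcal G_t)$ satisfies*

$$\|A_I\|_2\le C|I|^\delta\sqrt{\beta_I}.$$

**Proof.** Put $g_s=0$ and $g_{t+1}=\varphi_t(g_t\vee\omega_t)$. The computation for passive steps in Lemma 2.4 shows inductively that, for $t>s$,

$$\mathbf P(\tau_I\ge t,\ U_t\in du\,|\,\mathcal G_t)=\mathbf 1_{(g_t,1]}(u)\,du .$$

The same holds for $t=s$ with $U_s'$ in place of $U_s$. Therefore $a_t:=\mathbf P(\tau_I=t|\mathcal G_t)=(\omega_t-g_t)_+$.

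By (9), $g_{t+1}=g_t+a_t+e_t$ with martingale differences $e_t$ satisfying $|e_t|\le3|b_t|$. This is a reflected walk. At the last $t$ with $a_t>0$ we have $\omega_t=g_t+a_t=A_I+\sum_{s\le j<t}e_j$. Thus

$$A_I\le\max_{t\in I}\omega_t+\max_{t\in I}\Big|\sum_{s\le j<t}e_j\Big|.$$

By Doob's inequality, the last term has $L^2$ norm at most $6\sqrt{\beta_I}$. The blocks $\{s\}$ and $I(t)$, for $t\in I\setminus\{s\}$, lie in $I$, and those of a given size are disjoint. Hence

$$\sum_{t\in I}\mathbf E\omega_t^2\le4R^2\beta_I\sum_{1\le2^l\le|I|}2^{2\delta l}\le C|I|^{2\delta}\beta_I.\qquad\square$$

**Proof of Proposition 2.3.** Let $\mathcal H_i$ be generated by $U_1$ and all draws in steps $1,\dots,i$. Given $\mathcal H_{i-1}$, the variable $X_i'$ has law $\mu_i(\cdot|X_1^{i-1})$.

Put $Y^n=X$ and proceed backwards. If $X_i=X_i'$, put $Y^{i-1}=Y^i$. Otherwise obtain $Y^{i-1}$ from $Y^i$ by the correction associated with $(X_1^{i-1},X_i,X_i')$, using fresh randomness. This correction is almost surely defined because $\nu\ll\mu$.

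By backward induction, $Y^i$ has conditional law $\mu^{X_1^i}$ given $\mathcal H_i$. In particular $Y=Y^0$ has law $\mu$. Put $d_{ij}=d(Y^i_j,Y^{i-1}_j)$. It vanishes if $j<i$ or if $i$ is passive, and

$$\mathbf E\Big(\sum_{j\ge i+k}d_{ij}\,\Big|\,\mathcal H_i\Big)\le Bk^{-\gamma}\,\mathbf 1_{\{i\text{ active}\}}. \tag{11}$$

If $d\nu/d\mu$ depends only on $x_1^m$, then $b_i=0$ for $i>m$. By (10) and (11), the left side of (7) is then at most $2RB\sum_{i\le m}(m+1-i)^{-\gamma}\mathbf E|b_i|$. Schwarz's inequality and (8) give (7), since $2\gamma>1$.

For (6), fix bounded positive functions $c_j=c_j(X)$. For a block $I$ of size $2^k$ starting at $s\le n$, define

$$D_{i,k}=\sum_{j:\ 2^k\le j-i+1<2^{k+1}}d_{ij},\qquad D_I=\min\Big(3|I|,\sum_{i\in I}D_{i,k}\Big),\qquad c_I^2=\sum_{s\le j<s+3|I|}c_j^2 .$$

By (11), $\mathbf E(D_{i,k}|\mathcal H_i)\le2B|I|^{-\gamma}\mathbf 1_{\{i\text{ active}\}}$.

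We have $d(X_j,Y_j)\le1\wedge\sum_id_{ij}$. Group the terms by the scale $k$ of $j-i+1$ and by the block of size $2^k$ containing $i$. The function $z\mapsto1\wedge z$ is subadditive and $(1\wedge z)^2\le z$, so Schwarz's inequality gives

$$\sum_jc_j\,d(X_j,Y_j)\le\sum_Ic_I\sqrt{D_I}. \tag{12}$$

Fix $I$ and write $\tau=\tau_I$. Note that $D_I=0$ if $\tau=\infty$. Put $p=2-2\delta$, $\bar p=2-\delta$ and

$$\bar c_t=\max_{i\le t}\mathbf E(c_I^{\bar p}|\mathcal G_i)^{1/\bar p}.$$

Since $\bar p<2$, Doob's inequality gives $\|\bar c_n\|_2\le C\|c_I\|_2$. For any $L>0$, on $\{\tau<\infty\}$,

$$c_I\sqrt{D_I}\le L\bar c_\tau D_I+c_I^p\,(L\bar c_\tau)^{1-p}(3|I|)^{\delta}. \tag{13}$$

To see this, distinguish whether or not $c_I\le L\bar c_\tau\sqrt{D_I}$.

No step of $I$ before $\tau$ is active, so $\bar c_\tau D_I\le\sum_{i\in I}\bar c_iD_{i,k}$. Conditioning on $\mathcal H_i$ and then on $\mathcal G_i$, we find

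$$\mathbf E(\bar c_\tau D_I)\le4RB|I|^{-\gamma}\,\mathbf E\sum_{i\in I}\bar c_i|b_i|\le CB|I|^{-8\delta}\|c_I\|_2\sqrt{\beta_I}.$$

For the second term of (13), the exponent conjugate to $\bar p/p$ is at most $q$. Lemma 2.5 and Hölder's inequality therefore give $\mathbf E(c_I^p|\mathcal G_t,\tau=t)\le4\bar c_t^{\,p}$. By Lemma 2.6,

$$\mathbf E\big(c_I^p\,\bar c_\tau^{\,1-p};\ \tau<\infty\big)\le4\,\mathbf E(\bar c_nA_I)\le C|I|^\delta\|c_I\|_2\sqrt{\beta_I}.$$

Choose $L=|I|^{6\delta}$. As $p-1\ge7/8$, we obtain

$$\mathbf E\big(c_I\sqrt{D_I}\big)\le CB|I|^{-2\delta}\|c_I\|_2\sqrt{\beta_I}.$$

Over the blocks of a fixed size, $\sum\beta_I\le2H$ and $\sum c_I^2\le3\sum_jc_j^2$. Summing (12) over the sizes gives

$$\mathbf E\sum_jc_j(X)\,d(X_j,Y_j)\le CB\sqrt H\,\Big(\mathbf E\sum_jc_j^2\Big)^{1/2}.$$

The coupling does not depend on the $c_j$, so (6) follows by duality. $\square$

**Proof of Theorem 2.1.** Only the second inequality in (5) remains. For $m\le n$ define

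$$W_m(\lambda,\lambda')=\inf\max\Big\{\Big(\mathbf E\sum_{j\le m}\ell_j^2\Big)^{1/2},\ \mathbf E\sum_{j>m}\ell_j\Big\}.$$

Gluing and mixing couplings shows that $W_m$ satisfies the triangle inequality, that it is convex in $\lambda'$, and that $W_m^2$ is jointly convex. Two laws related by a single correction are at $W_m$ distance at most $2B$ in both directions.

Condition $\mathbf C(\gamma,B)$ is inherited by $\mu^x$ for almost every $x$. The couplings below are explicit and depend measurably on $x$, so they can be used conditionally.

In the first three steps, $\nu=f\mu$ and $f$ depends only on $x_1^m$. For such laws Proposition 2.3 gives $W_m(\nu,\mu)\le CB\sqrt H$.

*Step 1. If $f$ is bounded, then $W_m(\mu,\nu)\le CB\|f-1\|_{L^2(\mu)}$.*

We use a discrete analogue of the linear interpolation in [15]. Put $\varepsilon=1/(2\|f\|_\infty)$ and $\nu'=(\mu-\varepsilon\nu)/(1-\varepsilon)$. Bounding entropy by the $\chi^2$ divergence gives $H(\nu'|\mu)\le4\varepsilon^2\|f-1\|_2^2$. With $z=1-\varepsilon$, let

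$$\lambda_k=z^k\mu+(1-z^k)\nu=z^{k+1}\nu'+(1-z^{k+1})\nu .$$

Joint convexity gives $W_m(\lambda_k,\lambda_{k+1})\le z^{(k+1)/2}W_m(\nu',\mu)$ and $W_m(\lambda_k,\nu)\to0$. The claim follows since $\sum_kz^{(k+1)/2}\le2/\varepsilon$.

*Step 2. If $f\le2^k$ for an integer $k\ge0$, then $W_m(\mu,\nu)\le C_0Bk$, with $C_0$ depending only on $\gamma$.*

We argue by induction on $k$, for all laws satisfying $\mathbf C(\gamma,B)$. The case $k=0$ is trivial. Let $f_t=\mathbf E_\mu(f|X_1^t)$, let $\tau$ be the first $t\le m$ with $f_t>2$, and put $\nu^*=f_{\tau\wedge m}\,\mu$.

On $\{\tau\le m\}$ we have $f/f_\tau\le2^{k-1}$, and elsewhere $\nu^*$ and $\nu$ agree. Conditioning on the stopped past gives $W_m(\nu^*,\nu)\le C_0B(k-1)$.

Take a sample of $\nu^*$. If $\tau=t\le m$, redraw its $t$-th coordinate from $\mu_t$, conditionally independently given the preceding coordinates, and perform the corresponding correction. The resulting law $\nu^\circ$ satisfies $W_m(\nu^\circ,\nu^*)\le2B$. Its density is

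$$f\,\mathbf 1_{\{\tau=\infty\}}+\sum_{t\le m}a_t,\qquad a_t=\mathbf E_\mu\big(f_t\mathbf 1_{\{\tau=t\}}\,\big|\,X_1^{t-1}\big).$$

The first term is at most $2$. By optional stopping,

$$\mathbf E_\mu\Big(\sum_{s\ge t}a_s\,\Big|\,X_1^{t-1}\Big)\le f_{t-1}\mathbf 1_{\{\tau\ge t\}}\le2 .$$

Hence $a_t\le2$ and $\mathbf E_\mu(\sum a_t)^2\le4\,\mathbf E_\mu\sum a_t\le4$. The density is thus bounded, with $L^2$ norm at most $4$. Step 1 gives $W_m(\mu,\nu^\circ)\le CB$, and the induction closes with $C_0=C+2$.

*Step 3. For general $f$, $W_m(\mu,\nu)\le CB(\sqrt H+H)$.*

Let $F_0=\{f\le2\}$ and $F_k=\{2^k<f\le2^{k+1}\}$ for $k\ge1$. Put $\pi_k=\nu(F_k)$ and $\pi=1-\pi_0$. From $H=\mu(f\log f-f+1)$ we get

$$\|f\mathbf 1_{F_0}-1\|_2^2\le CH,\qquad\pi\le\sum_kk\pi_k\le CH .$$

By Step 1, $\pi_0W_m(\mu,\nu(\cdot|F_0))\le CB\|f\mathbf 1_{F_0}-\pi_0\|_2\le CB\sqrt H$. By Step 2, for $k\ge1$,

$$W_m(\mu,\nu(\cdot|F_k))\le C_0B\big(k+2+\log_2(1/\pi_k)\big).$$

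Comparing $(\pi_k/\pi)_{k\ge1}$ with the law $(2^{-k})_{k\ge1}$ gives

$$\sum_{k\ge1}\pi_k\log_2(1/\pi_k)\le\pi\log_2(1/\pi)+\sum_kk\pi_k\le C(\sqrt H+H).$$

Convexity in the second argument concludes the step.

*Step 4. Conclusion.* Let $\nu$ be arbitrary. If $H\le1$, apply Step 3 with $m=n$. Otherwise we cut time into pieces.

Put $\sigma_0=0$. Given $X_1^{\sigma_l}$, let $\sigma_{l+1}$ be the least $m>\sigma_l$ for which the conditional law of $X_{\sigma_l+1}^m$ under $\nu$ has entropy larger than $1$ relative to that under $\mu$. If there is none, put $\sigma_{l+1}=n$. Thus $\sigma_{l+1}$ is determined by $X_1^{\sigma_l}$. By the chain rule, the number $N$ of nonempty pieces satisfies $\mathbf E_\nu N\le1+H\le2H$.

Let $\nu^{[t]}$ be the law which follows the kernels of $\nu$ up to time $t$ and those of $\mu$ afterwards. Condition on $X_1^{\sigma_l}$ with $\sigma_l<n$, and put $m=\sigma_{l+1}$. Step 3 takes us from $\nu^{[\sigma_l]}$ to $\nu^{[m-1]}$, and one correction then takes us to $\nu^{[m]}$. The total $W_m$ cost is at most $CB$.

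Glue these couplings into a Markov chain $S^0,\dots,S^n$ from $\mu$ to $\nu$. Its transition from $S^l$ to $S^{l+1}$ keeps the first $\sigma_l$ coordinates fixed. Put $d_j^l=d(S_j^l,S_j^{l+1})$ and $\ell_j^l=\mathbf E(d_j^l|S^l)$. Then

$$d(S_j^0,S_j^n)\le\sum_ld_j^l\,\mathbf 1_{\{\sigma_l<j\le\sigma_{l+1}\}}+1\wedge\sum_ld_j^l\,\mathbf 1_{\{j>\sigma_{l+1}\}} .$$

Multiply by $c_j(S^0)\ge0$, where $\mathbf E\sum c_j^2=1$, sum over $j$ and take expectations. In the first sum we may replace $d_j^l$ by $\ell_j^l$, because $\sigma_l$ and $\sigma_{l+1}$ are functions of $S^l$. The intervals $(\sigma_l,\sigma_{l+1}]$ are disjoint, so Schwarz's inequality bounds the result by

$$\Big(\mathbf E\sum_l\sum_{j\le\sigma_{l+1}}(\ell_j^l)^2\Big)^{1/2}+\Big(\mathbf E\sum_l\sum_{j>\sigma_{l+1}}\ell_j^l\Big)^{1/2}\le CB\sqrt{\mathbf E_\nu N}.$$

By duality, $W(\mu,\nu)\le CB\sqrt H$. $\square$

## 3 Examples and applications

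We say that a two-sided process $(X_j)_{j\in\mathbf Z}$ satisfies $\mathbf C(\gamma,B)$ if Definition 1.3 holds with $x$ the whole infinite past. After reversing time, the approximate coupling time of [8] for a change at site $i$ is

$$T=\inf\big\{s\ge1:\ d(Y_{i+m},Z_{i+m})\le(m-s+1)^{-2}\ \text{for all }m\ge s\big\}.$$

The mixing assumption of [8] is used there to make conditional expectations given remote coordinates converge to the mean. We state it in that form, as tail triviality.

**Theorem 3.1.** *Let $1/2<\gamma\le1$, and let $(X_j)_{j\in\mathbf Z}$ have a trivial past tail sigma algebra. If the process satisfies $\mathbf C(\gamma,B)$, then for every $n$ the law of $X_1^n$ satisfies the local inequalities with $\Gamma=C_\gamma B^2$. This applies with $B=4M$ if the conditional couplings satisfy $\mathbf E\,T^{1+\gamma}\le M$ almost surely, for every $i$.*

**Proof.** Apply Theorem 2.2 to the conditional law of $X_{-N+1}^n$ given $X_{-\infty}^{-N}$, with functions and sets depending only on $X_1^n$. Reverse martingale convergence as $N\to\infty$ gives (1)–(3).

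The sum $\sum_{m\ge k}d(Y_{i+m},Z_{i+m})$ is at most $2/k$ if $T\le k/2$, and it is always at most $2T$. It is therefore at most $4T^{1+\gamma}k^{-\gamma}$, which gives (4). $\square$

For variables in a Euclidean ball of radius $A$, take $d(u,v)=\|u-v\|/(2A+1)$, $\gamma=1$ and $c_j=(2A+1)\mathrm{Lip}_j(K)$. This recovers [8, Theorem 2.2], up to a universal factor in the exponent. The local inequalities thus hold under the hypotheses of that theorem, which are verified in [8, Section 3] for mixing piecewise expanding maps.

**Chains with infinite memory.** Suppose that $d$ generates the topology of $E$, and that the Kantorovich distance between $\mu_i(\cdot|x)$ and $\mu_i(\cdot|x')$ is at most $\sum_la_l\,d(x_{i-l},x'_{i-l})$. Assume that $a_l\ge0$ and that, for some $\gamma\in(1/2,1]$,

$$\bar a=\sum_la_l<1,\qquad M=\sum_ll^\gamma a_l<\infty .$$

Couple the futures optimally, step by step. Then $\theta_k=\mathbf E\,d(Y_{i+k},Z_{i+k})$ satisfies $\theta_0\le1$ and $\theta_k\le\sum_{l=1}^ka_l\theta_{k-l}$. Hence $\sum\theta_k\le1/(1-\bar a)$. Since $k^\gamma\le l^\gamma+(k-l)^\gamma$, we also get $\sum k^\gamma\theta_k\le M/(1-\bar a)^2$. Theorems 2.1 and 2.2 therefore apply with $B=1+M/(1-\bar a)^2$.

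We now show that the exponent in condition $\mathbf C$ is optimal. We make no such claim for the moment of $T$ in Theorem 3.1.

**Theorem 3.2.** *For every $\gamma\in[1/2,1)$ there is a stationary process on eight letters, with trivial past tail, which is not $\phi$-mixing and has conditional couplings with $\mathbf P(Y_{i+t}\ne Z_{i+t})\le Ct^{-1-\gamma}$. In particular it satisfies $\mathbf C(\gamma,B)$ for the discrete metric and some $B$. For $\gamma=1/2$, none of the inequalities* (1)–(3) *holds with a constant independent of $n$.*

**Proof.** Let $\eta_t\in\{-1,1\}$ and $\zeta_t\in\{0,1\}$ be independent fair coins. Let $k_t\ge0$ be the number of consecutive ones of $\zeta$ ending at $t$, so that $\mathbf P(k_t=k)=2^{-k-1}$. Put $h(s)=\min(1,s_+)$. Using independent uniform variables, draw $\chi_t\in\{0,1\}$ with conditional mean

$$h\Big(2^{-\gamma k_t}\sum_{s=1}^{2^{k_t}}\eta_{t-s}\Big).$$

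The process $X_t=(\eta_t,\zeta_t,\chi_t)$ is a one-sided function of an independent sequence. It is therefore stationary with trivial past tail.

After a change of $X_0$, use the same future coins and uniform variables in both copies. Unless $\zeta_1=\dots=\zeta_t=1$, the two values of $k_t$ agree. Consequently

$$\mathbf P(Y_t\ne Z_t)\le2^{-t}+\sum_{k:\,2^k\ge t}2^{-k-1}\cdot2\cdot2^{-\gamma k}\le Ct^{-1-\gamma}.$$

For large $k$, consider the event that $k_t=k$ and $\chi_t=1$ for some $t\in(2^{k-3},2^{k-2}]$. It depends only on times after $2^{k-3}-k$. Given $\eta_{-2^k}=\dots=\eta_0=-1$, it has probability zero. Given that these signs all equal $+1$, the condition $k_t=k$ forces $\chi_t=1$. The events $\{k_t=k\}$ are pairwise disjoint or independent, so Bonferroni's inequality then gives probability at least $1/16-1/512$. The process is thus not $\phi$-mixing.

Now let $\gamma=1/2$ and fix an integer $r$. Put $g(k)=2^{k/2}/(k+1)$ for $k\le r$, and $g(k)=0$ otherwise. Let $L_r=\sum_{k=0}^r1/(k+1)$ and

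$$K=\sum_{2^r<t\le n}g(k_t)\chi_t .$$

The terms are nonnegative, and a nonzero term is determined by the coordinates in $[t-k_t,t]$. We may therefore take

$$c_j=\sum_{2^r<t\le n}g(k_t)\,\mathbf 1_{\{t-k_t\le j\le t\}} .$$

The values $k_t$ contributing to this sum are distinct, and $\sum_{l\le k}g(l)\le Cg(k)$ for $k\le r$. Thus $c_j$ is at most $C$ times its largest term, and

$$\mathbf EV\le Cn\sum_{k\le r}2^{-k}(k+1)g(k)^2=CnL_r .$$

Let $G_k$ be a sum of $2^k$ fair signs divided by $2^{k/2}$. Khintchine's inequality gives $\mathbf E|G_k|\ge1/\sqrt3$, so $\mathbf E[G_kh(G_k)]\ge\frac12(\mathbf E|G_k|-\frac14)\ge\frac18$. Hence

$$\mathbf{Cov}\Big(K,\sum_{s=1}^n\eta_s\Big)=(n-2^r)\sum_{k\le r}2^{-k-1}g(k)2^{k/2}\,\mathbf E[G_kh(G_k)]\ge\frac{(n-2^r)L_r}{16}.$$

For $n\ge2^{r+1}$ it follows that $\mathbf{Var}(K)\ge nL_r^2/1024$. Since $L_r\to\infty$, (1) fails. Each inequality in (2) implies (1) by expansion to second order, so both fail.

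Finally, take

$$A=\{K\le\mathbf EK\},\qquad A'=\{K\ge\mathbf EK+\mathbf{Var}(K)^{1/2},\ V\le100\,\mathbf EV\}.$$

For fixed $r$, the summands of $K$ are bounded, stationary and finitely dependent. The central limit theorem and Markov's inequality give $\mu(A)\mu(A')\ge1/20$ for large $n$. On $A'$,

$$d_T(x,A)\ge\frac{K(x)-\mathbf EK}{\sqrt{V(x)}}\ge\frac{\sqrt{L_r}}{C}.$$

This contradicts (3) when $r$ is large. $\square$

At $\gamma=1/2$ the coupling bounds are still summable, so this process satisfies the usual exponential inequality [4, 16]. It is the passage to local Lipschitz constants that requires $\gamma>1/2$.

We end with the two observables of the introduction, under the assumptions of Theorem 2.2 or Theorem 3.1.

For the matrix norm, take $E=[0,1]$ with its usual distance. Let $u,v$ be unit singular vectors for the largest singular value. The numbers $|u_av_b|$ are local Lipschitz constants, and $V=1$. By (2) and Chebyshev's inequality,

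$$\mathbf P(|K-\mathbf EK|\ge t)\le2e^{-t^2/(2\Gamma)},$$

whatever the size of the matrix and the order in which it is filled.

For the largest count, take the discrete metric and $c_j=\mathbf 1_{\{x_j\in F\}}$, where $F$ attains the maximum at $x$. Then $V=K$. Use (1), and apply (2) to $sK$ with $s=t/(\Gamma(\mathbf EK+t))$. This gives, for $t>0$,

$$\mathbf{Var}(K)\le\Gamma\,\mathbf EK,\qquad\mathbf P(K\ge\mathbf EK+t)\le\exp\Big(-\frac{t^2}{2\Gamma(\mathbf EK+t)}\Big).$$
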